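# An Exact Global Markov Property for Mixtures of DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of directed acyclic graphs (DAGs) models feedback and non-stationarity by letting mixture variables choose the causal graph. Strobl (2019a) proposed a global Markov property for such mixtures and used it to justify the Causal Inference over Mixtures (CIM) algorithm. That property proved false, and its repairs have been shown complete only for a single latent mixture variable. We give a criterion, *leg separation*, that is sound and complete for any number of mixture variables. These may be observed or latent, discrete or continuous, and dependent, and the DAGs may jointly form cycles. Almost every discrete or conditional Gaussian mixture has exactly the independences that the criterion reports. So does an open dense set of nonparametric mixtures with finitely many regimes. We also show that the faithfulness assumption in the current guarantee for CIM can be impossible to satisfy, and we prove that CIM is nevertheless sound for all of these typical mixtures.

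**Keywords:** Causal discovery, Mixture of DAGs, Global Markov property, Completeness, Faithfulness

## 1. The Problem

Constraint-based causal discovery turns conditional independence (CI) relations into statements about a graph. It needs a rule that says which CI relations the graph implies. The rule is *sound* if every relation it reports holds, and *complete* if it reports every relation that is forced to hold. For a single DAG, d-separation has both properties.

A clinical cohort seldom follows a single DAG. One biomarker may drive another early in a disease, while the reverse holds later. A second pathway may exist in only one sex. Disease stage and sex then act as *mixture variables*, which select a DAG for each patient. Here there are two of them, and often only one is recorded. We ask which CI relations such a mixture implies. To our knowledge, no complete criterion was available even for this case.

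**Clinical Significance** Analysts routinely adjust for recorded sources of heterogeneity while others stay hidden. We show that the existing guarantee for CIM can be vacuous in this situation, and we supply one that covers it.

**Technical Significance** We replace the global Markov property of Strobl (2019a, 2023) with an exact characterization for a larger class of mixtures. The main difficulty is completeness. Different parts of a connecting walk may lie in incompatible DAGs, so dependence cannot be inherited from any one component. We create dependence on each part separately and join the parts using the heat equation.

Section 2 reviews earlier criteria, and Sections 3 and 4 define the model. Section 5 states the main theorem, Section 6 applies it to CIM, and Section 7 concludes. The Appendix contains the longer proofs.

## 2. Related Past Works

For one DAG, almost every linear Gaussian or discrete distribution has exactly the independences given by d-separation (Spirtes et al., 2000; Meek, 1995). Boeken et al. (2024) proved a nonparametric analogue, and we reuse their interpolation argument.

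Spirtes (1994) studied mixtures through the union of the component DAGs, which gives a sound but incomplete criterion. Strobl (2019a) instead placed the DAGs side by side in a *mother graph* and claimed that d-separation there implies CI. Counterexamples appear in Strobl (2019b) and Saeed et al. (2020). The latter also report a counterexample to the modified criterion of Strobl (2019b).

Two results form the state of the art. Saeed et al. (2020) joined the component DAGs at one vertex representing a *single latent* mixture variable. They proved soundness and the existence of faithful Gaussian mixtures, and Varıcı et al. (2024) build on their graph. Strobl (2023) extended the construction to a *mixture graph* with several independent, possibly observed, mixture variables. He proved soundness and assumed the converse in order to analyze CIM.

Context-dependent parent sets also occur in work on context-specific independence (Boutilier et al., 1996; Pensar et al., 2015) and on contingent Bayesian networks (Milch et al., 2005). Our Definition 1 follows that tradition. Corander et al. (2019) showed that deciding the independences implied by a labeled DAG is coNP-hard.

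In short, the known complete criterion for mixtures allows one mixture variable, while the known multivariate criterion has no completeness theorem. We will see that the latter is incomplete.

## 3. Background Material

### 3.1 Graphical Terminology

Let $Z$ be a set of $n$ variables, which also serve as vertices. A directed path may have length zero, so each vertex is its own ancestor. Throughout, $A,B,C$ are disjoint subsets of $Z$. We use the standard walk form of d-connection: $A$ and $B$ are d-connected given $C$ if some walk between them has all its colliders in $C$ and all its non-colliders outside $C$.

### 3.2 Probabilistic Terminology

Each variable $v$ takes values in a standard Borel space with at least two points. Densities are taken with respect to a product of $\sigma$-finite reference measures $\nu_v$. If $0<f(c)<\infty$, independence *given $C=c$* refers to the density $f(\cdot,c)/f(c)$. The relation $A\perp\!\!\!\perp B\mid C$ means that this holds for almost every $c$.

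We use three published facts.

- **(F1)** A probability kernel into a standard Borel space can be sampled by a measurable function of its argument and a uniform random variable (Kallenberg, 2002, Lemma 3.22).
- **(F2)** A real analytic function on a connected open subset of $\mathbb R^d$ either vanishes identically or has a Lebesgue null zero set (Mityagin, 2020).
- **(F3)** A CI relation is preserved under limits in total variation (Lauritzen, 2024).

## 4. Mixtures of Acyclic Causal Processes

### 4.1 The Framework

Let $M\subseteq Z$ be the mixture variables. A *context* is a joint value of $M$, and $\Omega$ is the set of all contexts.

**Definition 1.** A *mixture of DAGs* measurably assigns to each $m\in\Omega$ a DAG $\mathbb G^m$ over $Z$, whose parent sets satisfy

$$m'\text{ agrees with }m\text{ on }\mathrm{Pa}_m(v)\cap M\quad\Longrightarrow\quad \mathrm{Pa}_{m'}(v)=\mathrm{Pa}_m(v).\tag{1}$$

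A density *factorizes* if there are conditional densities $f_{v,P}$ such that

$$f(z)=\prod_{v\in Z} f_{v,P_v}(z_v\mid z_{P_v}),\qquad P_v=\mathrm{Pa}_{z_M}(v).\tag{2}$$

A distribution factorizes if it has such a density for some reference measures.

Condition (1) says that the mixture variables which choose the mechanism of $v$ count among its parents. Equation (6) of Strobl (2019a) is the special case in which the mixture variables have no parents and $N_v=\mathrm{Pa}_m(v)\cap M$ does not depend on $m$. We call that case *standard*. Definition 1 also allows, for example, the regime in one wave to depend on the regime or the measurements in an earlier wave.

The *father graph* $\mathcal F$ is the union of all the $\mathbb G^m$. It may contain cycles.

### 4.2 Parametric and Nonparametric Families

In a *conditional Gaussian (CG) family* (cf. Lauritzen and Wermuth, 1989), each variable is either *discrete*, with finitely many states, or *Gaussian*. Mixture variables are discrete, and discrete variables have only discrete parents.

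A *row* of $v$ consists of one of its parent sets and a value of the discrete members of that set. Each row of a discrete variable carries a positive probability vector. Each row of a Gaussian variable carries an intercept, slopes on the Gaussian parents, and a positive noise variance. The free parameters $\theta$ range over a convex open set $\Theta$. Fully discrete mixtures and mixtures of linear Gaussian DAGs are both CG families.

For the nonparametric result, fix the reference measures. The mixture has *finitely many regimes* if each state space splits into finitely many cells of positive measure, at least two, such that $\mathbb G^m$ depends only on the cells containing $m$. Continuous time with finitely many change points is an example.

## 5. The Exact Global Markov Property

The mother graph requires a whole connecting walk to lie in one DAG. The father graph requires only that each edge lie in some DAG. The correct requirement falls between these: each *directed stretch* of the walk must lie in one DAG that is compatible with the conditioning event.

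Fix a value $c$ of $C$, and let $\Omega_c$ be the set of contexts that agree with $c$ on $C\cap M$. A *leg* is a directed path in some $\mathbb G^m$, $m\in\Omega_c$, that starts outside $C$ and meets $C$ at most in its last vertex. Put

$$K_m(v)=\{u:\ \mathbb G^m\text{ contains a leg from }u\text{ to }v\},\qquad D(v)=\bigcup_{m\in\Omega_c}K_m(v).$$

Thus $v\in D(v)$ exactly when $v\notin C$.

**Definition 2.** The *link graph* is the undirected graph on $A\cup B\cup C$ that joins distinct $u,w$ when $D(u)\cap D(w)\ne\emptyset$. The sets $A$ and $B$ are *leg connected given $C=c$* if the link graph has a path between them, and *leg separated given $C=c$* otherwise. We write $A\perp_\ell B\mid C$ if they are leg separated for every $c$.

For a single DAG this is d-separation, as one sees by cutting a connecting walk at its colliders. We call a distribution *leg faithful* if its CI relations are exactly the relations $A\perp_\ell B\mid C$.

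**Theorem 1.** *Consider any mixture of DAGs.*

*(a) If $A$ and $B$ are leg separated given $C=c$, then they are independent given $C=c$ under every factorizing density with $0<f(c)<\infty$.*

*(b) The relation $A\perp\!\!\!\perp B\mid C$ holds in every factorizing distribution if and only if $A\perp_\ell B\mid C$.*

*(c) In a CG family, suppose that $A$ and $B$ are leg connected given $C=c$. For every $\theta$ outside a closed null subset of $\Theta$, they are dependent given $C=c'$ for all $c'$ in a neighborhood of $c$. In particular, almost every $\theta$ is leg faithful.*

*(d) With finitely many regimes, the leg faithful densities are open and dense in total variation among the factorizing densities.*

The proof is in Appendices 8.1–8.3.

To compare with earlier work, consider the standard mixture with roots $X_1,X_2$, binary mixture variables $M_1,M_2$, and

$$\mathrm{Pa}_m(X_3)=\begin{cases}\{M_1,M_2,X_1\}&\text{if }m_1=0,\\ \{M_1,M_2,X_2\}&\text{if }m_1=1.\end{cases}\tag{3}$$

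Given $X_3$, the set $D(X_3)$ contains $X_1$ and $X_2$. They are therefore typically dependent, although both DAGs d-separate them. This is the known failure of the mother graph (Strobl, 2019b). Given both $X_3$ and $M_1$, one of $X_1,X_2$ is isolated in the link graph, so they are always independent.

The mixture graph $\mathbb M$ of Strobl (2023) misses this independence. For a standard mixture, $\mathbb M$ places the distinct DAGs side by side and merges the copies of each mixture variable. One then applies d-separation to the sets of all copies of $A$, $B$ and $C$.

**Proposition 1.** *For a standard mixture with $C\cap M=\emptyset$, d-connection in $\mathbb M$ implies leg connection, so $\mathbb M$ is complete for such queries. For the mixture (3), no factorizing distribution is faithful to $\mathbb M$.*

When $\Omega$ is finite, computing all the sets $K_m(v)$ decides $A\perp_\ell B\mid C$ in time $O(|\Omega|n^3)$. A standard mixture can be described more compactly by tables that map each value of $N_v$ to a parent set. Theorem 1 settles the complexity for that description too.

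**Proposition 2.** *For finite standard mixtures given by such tables, deciding whether a CI relation holds in every factorizing distribution is coNP-complete. Hardness holds even if $C=\emptyset$, all variables are binary and every $|N_v|\le1$.*

## 6. Consequences for the Discovery Algorithm

Partition $Z$ into observed, latent and selection variables $O,L,S$. CIM queries an oracle for relations $a\perp\!\!\!\perp b\mid W\cup S$ with $a,b\in O$ and $W\subseteq O\setminus\{a,b\}$. Both published versions (Strobl, 2019a, 2023) have the following form, where $*$ denotes any endpoint.

1. Delete edges by a search for separating sets, and record inclusion-minimal separating sets.
2. Place arrowheads using the order of the waves and prior knowledge.
3. If $a\ast\!\!\to v$, the vertex $v$ is adjacent to $b$, and $v$ lies in a recorded set for the non-adjacent pair $a,b$, place a tail at $v$ on its edge to $b$.
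4. Add tails by transitivity.

On an edge between $v$ and $u$, an arrowhead at $v$ asserts $v\notin\mathrm{Anc}_{\mathcal F}(u)$. A tail at $v$ asserts $v\in\mathrm{Anc}_{\mathcal F}(\{u\}\cup S)$.

The 2019 soundness proof uses the mother graph. The 2023 proof assumes faithfulness to $\mathbb M$, which Proposition 1 shows can be impossible. The following lemma lets us avoid both.

**Lemma 1.** *Let $a$ and $b$ be leg separated given $C=c$, where $C=W\cup S$.*

*(i) They remain leg separated after deleting from $W$ all variables outside $\mathrm{Anc}_{\mathcal F}(\{a,b\}\cup S)$.*

*(ii) Let $v\notin C\cup\{a,b\}$ be an ancestor of $C\cup\{a,b\}$ in every $\mathbb G^m$. Then they remain leg separated after conditioning also on any value of $v$.*

**Theorem 2.** *Fix a mixture of DAGs for which the arrowheads supplied by waves and prior knowledge are correct. The following hold for every leg faithful distribution, and hence for almost every parameter of each CG family and on the open dense set of Theorem 1(d).*

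1. *CIM deletes an edge exactly when one of the sets it examines, together with $S$, leg separates the two ends.*
2. *Every arrowhead and every tail returned by CIM is correct.*
3. *If $a\perp\!\!\!\perp b\mid W\cup S$ holds but fails after adding $v$ to $W$, then in some component DAG $v$ is not an ancestor of $\{a,b\}\cup W\cup S$.*

*For each fixed $s$, the same conclusions hold for almost every CG parameter when independence and separation are both evaluated at $S=s$.*

*Proof.* The oracle agrees with leg separation, which gives the first claim. By Lemma 1(i), a minimal separating set for $a,b$ lies in $\mathrm{Anc}_{\mathcal F}(\{a,b\}\cup S)$. In Step 3 the arrowhead excludes $v\in\mathrm{Anc}_{\mathcal F}(a)$, so the tail is correct. Step 4 is correct because ancestry is transitive. The third claim is the contrapositive of Lemma 1(ii).

For fixed $s$, Theorem 1(a) and (c) show that, for almost every $\theta$, the oracle reports independence exactly when leg separation holds at $(w,s)$ for all values $w$ of $W$. Lemma 1 holds value by value, so the same argument applies. ∎

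Strobl (2019a, Proposition 2) showed that CI relations cannot establish non-ancestry in $\mathcal F$. The third claim gives a weaker form of non-ancestry that they do establish, with no wave information.

## 7. Conclusion

Leg separation describes exactly the CI relations that a mixture of DAGs implies, and typical mixtures have no others. CIM is therefore sound for typical mixtures, including those with observed or dependent mixture variables. Our genericity results let different rows vary freely, so models that tie coefficients across contexts may have further independences. We do not claim that CIM orients every identifiable endpoint.

## 8. Appendix

### 8.1 Soundness

We express conditioning by clamping $C$ and reweighting, as in likelihood weighting (Shachter and Peot, 1989). Let $(\xi_v)_{v\notin C}$ be independent uniform variables. By (F1), choose functions $\gamma_{v,P}$ such that $\gamma_{v,P}(z_P,\xi_v)$ has density $f_{v,P}(\cdot\mid z_P)$. The *clamped system* is

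$$z_C=c,\qquad z_v=\gamma_{v,P}(z_P,\xi_v)\ \text{ with }P=\mathrm{Pa}_{z_M}(v)\quad(v\notin C).$$

**Lemma 2.** *The clamped system has a unique solution $\tilde Z$. The density of $\tilde Z_{Z\setminus C}$ is the product of the factors in (2) with $v\notin C$, evaluated at $z_C=c$.*

*Proof.* Suppose values have been assigned on a set $V$ with $C\subseteq V\ne Z$, starting from $V=C$. Take any context $m$ compatible with these values. Let $v$ be the first vertex outside $V$ in a topological order of $\mathbb G^m$. Its parents lie in $V$, so by (1) it has the same parents in every compatible context. Its equation therefore forces its value and remains true whatever is assigned later. Induction gives existence and uniqueness.

For each of the finitely many distinct component DAGs $G$, let $Z^G$ solve the system with the parent sets frozen at those of $G$. This is an ordinary recursive system, so it has the corresponding product density. If $E$ is a measurable set on which $\mathbb G^{z_M}=G$, uniqueness gives $\{\tilde Z\in E\}=\{Z^G\in E\}$. Summing over $G$ proves the claim. ∎

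Taking $C=\emptyset$ shows that every choice of conditional densities in (2) gives a probability density.

For $v\in C$, put $F_v=f_{v,P}(c_v\mid\tilde Z_P)$ with $P=\mathrm{Pa}_{\tilde Z_M}(v)$. If $0<f(c)<\infty$, Lemma 2 gives, for bounded $h\ge0$,

$$f(c)\,\mathbb E[h(Z)\mid C=c]=\mathbb E\Big[h(\tilde Z)\prod_{v\in C}F_v\Big].\tag{4}$$

We will also use an immediate consequence of the definition of a leg. For $m\in\Omega_c$,

$$\mathrm{Pa}_m(u)\subseteq K_m(v)\cup C\qquad\text{for all }u\in K_m(v)\cup\{v\}.\tag{5}$$

**Lemma 3.** *The variable $\tilde Z_v$ for $v\notin C$, and the weight $F_v$ for $v\in C$, depend only on $(\xi_u)_{u\in D(v)}$.*

*Proof.* Let $\xi,\xi'$ agree on $D(v)$, let $z,z'$ be their solutions, and put $m=z_M$. We show that $z_u=z'_u$ for $u\in K_m(v)$ by induction along a topological order of $\mathbb G^m$.

By (5) and the induction hypothesis, $z$ and $z'$ agree on $\mathrm{Pa}_m(u)$. By (1), $u$ has the same parent set in both solutions. Since $\xi_u=\xi'_u$, we get $z_u=z'_u$. This settles the case $v\notin C$.

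If $v\in C$, then (5) and (1) show that $v$ has the same parent set and parent values in both solutions. Hence $F_v$ is unchanged. ∎

*Proof of Theorem 1(a).* Let $V_1$ be the union of the components of the link graph that meet $A$. Let $V_2\supseteq B$ be the remaining vertices. The sets $\bigcup_{v\in V_1}D(v)$ and $\bigcup_{v\in V_2}D(v)$ are disjoint. By Lemma 3 and (4), for bounded $g,h\ge0$,

$$f(c)\,\mathbb E[g(A)h(B)\mid C=c]=\mathbb E\Big[g(\tilde Z_A)\prod_{v\in C\cap V_1}F_v\Big]\ \mathbb E\Big[h(\tilde Z_B)\prod_{v\in C\cap V_2}F_v\Big].$$

The conditional law of $(A,B)$ is therefore a product measure. ∎

### 8.2 Two Lemmas for Completeness

Fix a CG family and a value $c$. For $v\in C$, define a random variable $Y_v$ in the clamped system as follows.

- If $v$ is discrete, then $Y_v=F_v$.
- If $v$ is Gaussian, then $Y_v$ is the mean that its mechanism assigns at the parent values in $\tilde Z$.

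The first lemma creates dependence across one link.

**Lemma 4.** *If $u,w\in C$ are distinct and $D(u)\cap D(w)\neq\emptyset$, then $\mathrm{Cov}(Y_u,Y_w)$ is a nonzero polynomial in $\theta$.*

*Proof.* Condition on the discrete variables of the clamped system. The probability of a configuration is a product with one row entry for each discrete variable outside $C$. Given the configuration, the context is fixed and the Gaussian variables follow a recursive linear system. Hence $\mathbb EY_u$, $\mathbb EY_w$ and $\mathbb E[Y_uY_w]$ are polynomials in $\theta$. These formulas remain valid for probability vectors with zero entries, so we may use such vectors to show that a polynomial is nonzero.

*Case 1: $D(u)\cap D(w)$ contains a discrete variable $p_0$.* Restrict to parameters for which all rows of $p_0$ equal one vector $\rho$. Each of the three moments has degree at most one in the free coordinates of $\rho$. We claim that $\mathbb EY_u$ has degree exactly one.

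Take a leg $p_0\to\dots\to p_k=u$ in some $\mathbb G^m$ with $m\in\Omega_c$. Here $k\ge1$, and the discrete vertices form an initial segment of the leg. Choose values $z^*$ for all discrete variables that agree with $m$ and $c$. Call the row that a variable uses at $z^*$ its *starred row*. Choose the parameters other than $\rho$ as follows.

- Each discrete variable off the leg takes its value in $z^*$ with probability one in every row.
- Each discrete $p_j$ with $j\ge1$ takes its value in $z^*$ with probability one in its starred row, and with probability zero in every other row.
- The first Gaussian vertex of the leg, if there is one, has intercept one in its starred row. Each later vertex has slope one on its predecessor in its starred row.
- All other intercepts and slopes are zero, and all variances are one.

If $\rho$ is concentrated at $z^*_{p_0}$, the discrete variables equal $z^*$ almost surely. All starred rows are then used, and $\mathbb EY_u=1$.

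If $\rho$ is concentrated at another value, then $p_1$ does not use its starred row. Inductively, each discrete $p_j$ with $j<k$ differs from $z^*_{p_j}$, so $p_{j+1}$ does not use its starred row. If $u$ is discrete, this gives $Y_u=0$ because $z_u^*=c_u$. If $u$ is Gaussian, the only nonzero intercept on the leg is never used, so $\mathbb EY_u=0$. This proves the claim.

By symmetry, $\mathbb EY_w$ also has degree one in $\rho$. Polynomials in the other parameters form an integral domain, so $\mathbb EY_u\,\mathbb EY_w$ has degree two in $\rho$. It cannot equal $\mathbb E[Y_uY_w]$.

*Case 2: $D(u)\cap D(w)$ contains only Gaussian variables.* Choose $m,m'\in\Omega_c$ such that $K_m(u)$ and $K_{m'}(w)$ meet. They share no mixture variable. Hence some $m''\in\Omega_c$ agrees with $m$ on $K_m(u)\cap M$ and with $m'$ on $K_{m'}(w)\cap M$.

By (5) and (1), $\mathbb G^{m''}$ contains legs from a common vertex to $u$ and to $w$. Start both legs at their last common vertex in a topological order. They then share only that vertex, and all their vertices are Gaussian.

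Make the discrete variables deterministic, with context $m''$. Give the edges of the two legs slope one, set all other slopes to zero, and set all variances to one. Then $Y_u$ and $Y_w$ share exactly one noise term, and their covariance is one. ∎

The second lemma joins links. Fix $\theta\in\Theta$, and let $\varphi_\tau$ be the $N(0,\tau)$ density. For $v\in C$ and $\tau_v>0$, define

$$\kappa_v=\begin{cases}y_v+Y_v,\quad y_v>0,&\text{if }v\text{ is discrete},\\ \varphi_{\tau_v}(y_v-Y_v),\quad y_v\in\mathbb R,&\text{if }v\text{ is Gaussian},\end{cases}\qquad U(y,\tau)=\mathbb E\prod_{v\in C}\kappa_v .$$

Given the discrete variables, the discrete factors are not random. The $Y_v$ of the Gaussian vertices are then jointly normal, with some covariance $\Sigma$. The conditional expectation of the product of their factors is a normal density in $y$ with covariance $\Sigma+\mathrm{diag}(\tau)$. Thus $U$ is positive and real analytic on its connected domain.

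Put $H=\log U$, and let subscripts on $H$ denote derivatives in the $y$ coordinates.

**Lemma 5.** *For distinct vertices of $C$:*

*(i) if $\mathrm{Cov}(Y_u,Y_w)\ne0$, then $H_{uw}\not\equiv0$;*

*(ii) if $H_{uv}\not\equiv0$ and $H_{vw}\not\equiv0$, then $H_{uw}\not\equiv0$.*

Part (ii) plays the role of weak transitivity in Meek (1995). When all variables are discrete, it reflects the factorization of multilinear polynomials into variable-disjoint factors (see Shpilka and Volkovich, 2010).

*Proof.* (i) Suppose $H_{uw}\equiv0$, and set $\tau_u=\tau_w=1$. For all fixed values of the remaining coordinates,

$$U(y_u,y_w)\,U(y_u',y_w')=U(y_u,y_w')\,U(y_u',y_w).$$

For each other discrete $v$, divide $U$ by $y_v$ and let $y_v\to\infty$. For each other Gaussian $v$, multiply $U$ by $\sqrt{2\pi\tau_v}$ and let $\tau_v\to\infty$. The rescaled factors converge boundedly to one, so the identity passes to the positive function $\mathbb E[\kappa_u\kappa_w]$. Hence $\mathbb E[\kappa_u\kappa_w]=\alpha(y_u)\beta(y_w)$ for some functions $\alpha,\beta$.

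In each coordinate there are linear functionals with $L_0\kappa_v=1$ and $L_1\kappa_v=Y_v$. For a discrete coordinate, take $L_0g=g(2)-g(1)$ and $L_1g=2g(1)-g(2)$. For a Gaussian coordinate, take $L_ig=\int y^ig(y)\,dy$. The $Y_v$ have finite second moments, so Fubini's theorem gives

$$\mathbb E[Y_u^iY_w^j]=(L_i\alpha)(L_j\beta)\qquad(i,j\in\{0,1\}).$$

Since $(L_0\alpha)(L_0\beta)=1$, the covariance is zero.

(ii) Each $\kappa_v$ satisfies the heat equation $2\,\partial_{\tau_v}\kappa_v=\partial_{y_v}^2\kappa_v$. For discrete $v$, both sides are zero. The derivatives are bounded locally uniformly in $(y,\tau)$, so $U$ satisfies the same equation. Taking logarithms, as in the Cole–Hopf transformation, gives

$$2\,\partial_{\tau_v}H=H_{vv}+H_v^2 .$$

Differentiate in $y_u$ and $y_w$:

$$2\,\partial_{\tau_v}H_{uw}=H_{uwvv}+2H_vH_{uwv}+2H_{uv}H_{vw}.$$

If $H_{uw}\equiv0$, this reduces to $H_{uv}H_{vw}\equiv0$. By (F2), one of the two factors vanishes identically. ∎

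### 8.3 Completeness

*Proof of Theorem 1(c).* A shortest path from $A$ to $B$ in the link graph has the form $a,v_1,\dots,v_r,b$, with $r\ge0$ and distinct $v_j\in C$.

Add Gaussian leaves $a^*$ and $b^*$ whose only parents are $a$ and $b$, respectively. Clamp both at zero and put $C^*=C\cup\{a^*,b^*\}$. This changes neither the clamped system on $Z$ nor the sets $D(v)$ for $v\in C$. Moreover, $D(a^*)=D(a)$ and $D(b^*)=D(b)$.

Apply Appendix 8.2 to $C^*$. By Lemma 4, some parameter makes all the consecutive covariances along $a^*,v_1,\dots,v_r,b^*$ nonzero. Fix it. Lemma 5 and induction along the path give $H_{a^*b^*}\not\equiv0$. Choose a point $(y,\tau)$ at which this derivative is nonzero.

Define a parameter $\theta'\in\Theta$ of the original family by dropping the leaves and changing only the rows of the variables in $C$.

- For a discrete $v$ with $d_v$ states, replace each row entry $x$ by $(y_v+x)/(1+d_vy_v)$.
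- For a Gaussian $v$, add $c_v-y_v$ to each intercept and set each variance to $\tau_v$.

The clamped system does not use these rows, so it is unchanged. Each new weight $F_v$ is a positive constant times $\kappa_v$. By (4), as a function of $(y_{a^*},y_{b^*})$ alone, $U$ is a positive constant times

$$\mathbb E_{\theta'}[\kappa_{a^*}\kappa_{b^*}\mid C=c].$$

Here $\kappa_{a^*}$ is a bounded function of $a$, and $\kappa_{b^*}$ is a bounded function of $b$. If $a$ and $b$ were independent given $C=c$, this expression would factor and $H_{a^*b^*}$ would vanish at the chosen point. They are therefore dependent under $\theta'$.

It follows that some minor

$$f_\theta(z_a,z_b,c)\,f_\theta(z_a',z_b',c)-f_\theta(z_a,z_b',c)\,f_\theta(z_a',z_b,c)$$

is nonzero at $\theta'$. Each marginal density is a finite sum of products of row entries and a nondegenerate normal density. It is positive, analytic in $\theta$, and continuous in the Gaussian coordinates. By (F2), the minor is nonzero outside a closed null subset of $\Theta$. For each remaining $\theta$, it stays nonzero on a neighborhood of $c$, and this neighborhood has positive probability.

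Finally, there are finitely many triples $(A,B,C)$. Choose one connecting value $c$ for each triple that has one, and discard the union of the resulting null sets. By part (a), every remaining parameter is leg faithful. ∎

*Proof of Theorem 1(b).* Part (a) gives one direction. Conversely, a leg connection given $C=c$ is witnessed by finitely many contexts. Restrict each variable to a finite set of at least two values that includes those used by $c$ and by these contexts. The restricted mixture satisfies (1) and retains the connection. Part (c), applied to its fully discrete family, gives a distribution violating $A\perp\!\!\!\perp B\mid C$. This distribution factorizes for the original mixture, with counting measures on the chosen sets as reference measures. ∎

*Proof of Theorem 1(d).* Openness follows from part (a) and (F3), since there are finitely many triples. For density we interpolate mechanisms, following Boeken et al. (2024).

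Write $\bar z$ for the vector of cells containing $z$. Replacing values by cells gives a finite mixture of DAGs with the same leg separations. By part (c), it has a leg faithful discrete distribution $\bar f$. Choose functions $q_v\ge0$ that integrate to one over each cell, and put

$$f^1_{v,P}(z_v\mid z_P)=\bar f_{v,P}(\bar z_v\mid\bar z_P)\,q_v(z_v).$$

The marginal of $f^1$ on any $V\subseteq Z$ is $\bar f(\bar z_V)\prod_{v\in V}q_v(z_v)$. Hence $f^1$ is leg faithful.

Given any factorizing $f$, let $f^t$ have the mechanisms $(1-t)f_{v,P}+tf^1_{v,P}$, for $0\le t\le1$. For a leg connected triple, consider

$$f^t(z_A,z_B,z_C)\,f^t(z_C)-f^t(z_A,z_C)\,f^t(z_B,z_C).$$

This is a polynomial in $t$ of degree at most $2n$, with coefficients that are finite almost everywhere. If it vanished almost everywhere for $2n+1$ values of $t$, it would do so for $t=1$, a contradiction. Thus $f^t$ is leg faithful for all but finitely many $t$. Since $f^t\ge(1-t)^nf$, its total variation distance from $f$ is at most $nt$. ∎

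### 8.4 Remaining Proofs

*Proof of Proposition 1.* Cut a d-connecting walk in $\mathbb M$ at its colliders. Each piece consists of two directed paths, one possibly trivial, with a common start. The merged vertices have no parents, so each directed path lies in one component DAG. Since $C\cap M=\emptyset$, we have $\Omega_c=\Omega$, and each such path is a leg. The two ends of each piece are therefore copies of equal or linked variables. This gives a leg connection, and completeness follows from Theorem 1(b).

In the mixture (3), index the two DAGs by $m_1$. The path

$$X_1^0\to X_3^0\leftarrow M_2\to X_3^1\leftarrow X_2^1$$

is d-connecting in $\mathbb M$ given $M_1$ and the copies of $X_3$. Yet Theorem 1(a) gives $X_1\perp\!\!\!\perp X_2\mid\{X_3,M_1\}$ in every factorizing distribution. ∎

*Proof of Proposition 2.* By Theorem 1(b), failure of the implication has a short certificate. It consists of a value of $C\cap M$, a path in the link graph, and two legs with their contexts for each link. This proves membership in coNP.

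For hardness, take a 3-CNF formula with $k$ clauses and use its variables as mixture variables. Create vertices $V_0,\dots,V_k$ and a vertex $X_{ji}$ for literal $i$ of clause $j$. The vertex $V_0$ is a root, and $V_j$ has parents $X_{j1},X_{j2},X_{j3}$. Each $X_{ji}$ has the variable of its literal as a parent. It also has the parent $V_{j-1}$ exactly when that literal is true.

With $C=\emptyset$, we have $D(V_0)=\{V_0\}$. Also, $V_0\in D(V_k)$ exactly when a single context satisfies every clause. Thus $V_0\perp_\ell V_k\mid\emptyset$ if and only if the formula is unsatisfiable. ∎

*Proof of Lemma 1.* (i) Put $R=\mathrm{Anc}_{\mathcal F}(\{a,b\}\cup S)$ and $C_0=C\cap R$. Consider a leg for the conditioning value $c_{C_0}$ that ends in $\{a,b\}\cup C_0$. It lies in $R$, so it avoids $C\setminus C_0$.

Overwrite the coordinates of its context in $C\setminus C_0$ with those of $c$. All parents of vertices in $R$ lie in $R$, so (1) shows that their parent sets do not change. The path is therefore also a leg for $C=c$. Hence the link graph for $C_0$ is a subgraph of the link graph for $C$.

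(ii) Put $T=C\cup\{a,b\}$, and let $D^+$ denote the sets obtained after conditioning also on $v$. Then $D^+(u)\subseteq D(u)$ for $u\in T$. Suppose the new link graph has a path from $a$ to $b$. It must pass through $v$, say with neighbors $u$ and $u'$.

Choose $x\in D^+(u)\cap D^+(v)$ and a leg from $x$ to $v$ in some $\mathbb G^m$. Extend this leg by a shortest directed path in $\mathbb G^m$ from $v$ to $T$, ending at $t$. Then $x,v\in D(t)$. In the same way, there is $t'\in T$ such that $D(t')$ contains $v$ and meets $D(u')$.

Consecutive terms of $u,t,t',u'$ are thus equal or linked given $C=c$. Replacing $v$ by $t,t'$ connects $a$ to $b$ in the original link graph, a contradiction. ∎
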